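\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathcal E}
\newcommand{\En}{\mathcal E_{\rm nod}}
\newcommand{\nm}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle\!\langle#1,#2\rangle\!\rangle}

\title{Below the Noise Floor: Sharp Loss-to-Error Estimates\\ for Mild-Residual Learning of Stochastic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BRiSE solver of Hu, Xu and Li learns a time integrator for semilinear SPDEs by minimizing a mild-residual loss $J$. They bound its strong error by a multiple of $J^{1/2}+\overline{\mathcal D}_R^{1/3}J^{1/3}$, where $\overline{\mathcal D}_R$ controls the derivative of the trained residual. We remove $\overline{\mathcal D}_R$ and determine the sharp estimates. For Lipschitz drift and step size $H$, the error at the time nodes is $O(J^{1/2}+H^{1/5}J^{2/5})$, and the exponent $2/5$ is optimal. For drift with a Lipschitz derivative and nondegenerate noise, the optimal loss $J_*$ is positive, and the uniform-in-time error is $O((J-J_*)^{1/2}+J_*)$. For one-dimensional stochastic heat equations this holds uniformly in the number of modes. Near-minimizers therefore converge with order $1$ for trace-class noise and order $1/2$ for space-time white noise, twice the orders that the earlier bound can certify. Both orders are sharp, because minimization steers the trajectory toward states where the loss is small. Freezing the states during minimization gives order $3/2$ at fixed spectral resolution. None of the estimates requires a bound on the network or its residual derivatives.
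\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A solver trained without reference solutions is reliable only to the extent that its loss controls its error. Hu, Xu and Li \cite{HXL} study this question for BRiSE, an exponential integrator whose polynomial forcing is predicted by a neural network. Their loss-to-error theorem \cite[Theorem 3.2]{HXL} bounds the root-mean-square trajectory error by
\begin{equation}\label{old}
2Te^{LT}\big(J^{1/2}+\overline{\mathcal D}_R^{1/3}J^{1/3}\big).
\end{equation}
Here $L$ is the Lipschitz constant of the drift and $\overline{\mathcal D}_R$ is the $L^2(\Omega)$ norm of the largest residual derivative. Their estimate for $\overline{\mathcal D}_R$ grows with the stiffness and the network outputs. They also obtain order $1/2$ for a fixed number of modes, provided the learned coefficients are $O(H^{1/2})$ \cite[Theorem 4.4]{HXL}.

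A polynomial cannot follow a forcing that is as rough as the noise, so the loss has a positive floor. Any bound containing $J^{1/2}$ treats this floor as systematic error, although the unresolved fluctuations largely cancel over successive steps. We separate the floor from the part of the loss that training can reduce, and find the exact power with which each enters the error.

\subsection{Related Work}
\paragraph{Classical integrators.}
The uncorrected BRiSE scheme is the accelerated exponential Euler method \cite{JK}. It has order one for trace-class noise \cite{WQ} and order almost one for space-time white noise \cite{DGK}. Order $3/2$ is classical for It\^o--Taylor schemes \cite{KP} and is available for SPDEs with regular noise \cite{HMR}. These results concern prescribed updates. Our rates do not exceed them; they concern every integrator with nearly optimal training loss. From \cite{WQ,DGK} we borrow the idea of splitting a quadrature error into a martingale and a conditional mean estimated in a negative norm. We also use the Brownian parabola of \cite{FLO}.

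\paragraph{Error bounds for learned solvers.}
Stability estimates turn residual losses into error bounds for physics-informed networks \cite{MM}, and supervised corrections of ODE solvers are analyzed in \cite{Poli}. Excess losses appear in recent work on least-squares operator learning \cite{QDC} and on diffusion-based solvers for deterministic parabolic PDEs \cite{ZL}. The latter gives order $1/2$ under a regularity bound on the network. For the pathwise mild loss, we know of no estimates beyond those of \cite{HXL}.

\paragraph{Bias of squared residuals.}
A squared stochastic residual contains a variance term that can displace its minimizer. This observation goes back to Baird \cite{Baird} and was developed for PDE solvers by Park and Tu \cite{PT} and Zhao and Long \cite{ZL}, who also contrast global training with regression on frozen targets. Our lower bounds use a related mechanism. Here the variance depends on the law of the computed trajectory, and the bias fixes the order of convergence.

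\subsection{Main Contributions}
\begin{itemize}
\item For Lipschitz drift, we eliminate $\overline{\mathcal D}_R$ from \eqref{old} and raise the exponent $1/3$. At the time nodes the optimal exponent is $2/5$ (Theorem~\ref{thm:lip}).
\item Our main estimate bounds the error by $(J-J_*)^{1/2}+J_*$. It is uniform in the number of modes and covers the white-noise heat benchmark of \cite{HXL} (Theorem~\ref{thm:main}).
\item At fixed spectral resolution, minimization with frozen states gives order $3/2$ with the same decoder (Theorem~\ref{thm:frozen}).
\item Both terms of the main estimate are sharp. In a white-noise example, all near-minimizers are asymptotically less accurate than the uncorrected scheme (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes the equation and the solver. The results are stated in Section~\ref{sec:res}. Upper bounds are proved in Section~\ref{sec:proofs} and sharpness in Section~\ref{sec:ex}. Section~\ref{sec:end} discusses the scope of the results, and the Appendix proves four auxiliary lemmas.

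\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup and Spectral Galerkin Representation}
We study the Galerkin system in $\R^K$,
\[
du=(-\Lambda u+F(u))\,dt+\sigma Q^{1/2}dW,\qquad u(0)=u_0,\qquad 0\le t\le T.
\]
The matrices $\Lambda=\operatorname{diag}(\lambda_k)$ and $Q=\operatorname{diag}(q_k)$ are nonnegative, $u_0$ is deterministic, and $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\Omega)$ norm. Put
\[
E_t=e^{-t\Lambda},\qquad z(t)=\sigma\int_0^tE_{t-s}Q^{1/2}dW_s,\qquad \T g(s)=\int_0^sE_{s-r}g(r)\,dr .
\]
The basic assumption is the following.
\begin{itemize}
\item[(L)] $F$ is $L$-Lipschitz. For some $A>0$ and $\gamma\in(0,1/2]$, we have $|u_0|+|F(0)|\le A$ and $|(I-E_t)u_0|+\|z(t)\|\le At^\gamma$ on $[0,T]$.
\end{itemize}
At fixed $K$ this only asks that $F$ be Lipschitz. The finer results hold in either of two settings.
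\begin{itemize}
\item[(A)] \emph{Fixed resolution.} The system is fixed, and $F'$ is bounded by $L$ and $L$-Lipschitz. Constants may depend on the system.
\item[(B)] \emph{Heat equation with Dirichlet conditions on $D=(0,1)$.} We identify $\R^K$ with the span of $\mathsf s_k=\sqrt2\sin(k\pi x)$, $k\le K$, with orthogonal projection $P_K$. We take $\lambda_k=\nu\pi^2k^2$ with $\nu>0$, $0\le q_k\le1$, and $u_0=P_Ku_{\rm in}$ with $u_{\rm in}\in H^2\cap H_0^1$. The drift is $F(v)=P_Kf(v)$, where $f:\R\to\R$ and $f'$ is bounded by $L$ and $L$-Lipschitz. Constants do not depend on $K$ or $(q_k)$.
\end{itemize}
Setting (B) satisfies (L) with $\gamma=1/4$, uniformly in $K$.

\subsection{Decoder and Mild Loss}
Let $H=T/N\le1$, $t_n=nH$, $u_n=u(t_n)$ and $Y_n(s)=z(t_n+s)-E_sz(t_n)$. Fix $M\ge1$ and set
\[
V=\{\T p:\ p\text{ is an $\R^K$-valued polynomial on }[0,H],\ \deg p\le M,\ p(0)=0\}.
\]
After the stochastic convolution is added back, the decoder of \cite{HXL} reads
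\[
\hat u(t_n+s)=E_s\hat u_n+Y_n(s)+\T[F(\hat u_n)](s)+w_n(s),\qquad \hat u_n=\hat u(t_n),\quad\hat u_0=u_0,
\]
with random \emph{corrections} $w_n\in V$. Its residual is
\[
R_n(s)=\hat u(t_n+s)-E_s\hat u_n-Y_n(s)-\T[F(\hat u(t_n+\cdot))](s).
\]
For $\varphi\in\X=L^2(0,H;\R^K)$ and random sequences $(\varphi_n)_{n<N}$ in $\X$, define
\[
|\varphi|_\X^2=H^{-3}\int_0^H|\varphi|^2ds,\qquad\nm\varphi^2=\frac1N\sum_{n<N}\E|\varphi_n|_\X^2,
\]
and let $\ip\cdot\cdot$ be the inner product associated with $\nm\cdot$. The loss of \cite{HXL} is $J=\nm R^2$, which we always assume finite. With $e=\hat u-u$ and $e_n=e(t_n)$, the errors are
\[
\Err=\Big\|\sup_{t\le T}|e(t)|\Big\|,\qquad\En=\Big\|\max_{n\le N}|e_n|\Big\|.
\]
The quantity bounded by \eqref{old} is $\Err$.

The \emph{features} $\xi_n$ are the image of $Y_n$ under a fixed continuous linear map from $C([0,H];\R^K)$ to a finite-dimensional space. BRiSE uses $Y_n(H)$ and a quadrature of $\int_0^HY_n$. Corrections are \emph{admissible} if each $w_n$ is measurable with respect to $\mathcal G_n=\mathcal F_{t_n}\vee\sigma(\xi_n)$. A \emph{network} is a tanh perceptron, shared by all steps, that maps $(\hat u_n-z(t_n),z(t_n),\xi_n,H)$ to the coefficients of $w_n$. Networks produce admissible corrections.

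\section{Methodology and Main Results}\label{sec:res}

\subsection{Loss Control without Residual Regularity}
\begin{theorem}[Loss control for Lipschitz drift]\label{thm:lip}
Assume \textup{(L)} and let $0<\alpha<\gamma$. For arbitrary measurable corrections,
\begin{align}
\En&\le C\big(J^{1/2}+H^{1/5}J^{2/5}\big),\label{lip1}\\
\Err&\le C\big(J^{1/2}+H^{1/5}J^{2/5}+(H^2J)^{\frac{1+\alpha}{3+2\alpha}}\big),\label{lip2}
\end{align}
where $C$ depends only on $T,L,M,A,\gamma,\alpha$.
\end{theorem}
Every exponent of $J$ here exceeds $1/3$. Young's inequality gives $\Err\le C(J^{1/2}+H)$, even for white noise. The proof, in Section~\ref{sec:lip}, replaces regularity of the residual by regularity in time of the \emph{law} of $u$.

\subsection{Excess-Loss Control of the Rollout}
Let $J_*$ be the infimum of $J$ over networks of all sizes, and put
\[
\omega(r)^2=r+\sigma^2\sum_{k\le K}q_k\min\{r,\lambda_k^{-1}\},\qquad\omega=\omega(H).
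\]
Then $H\le\omega^2\le(1+\sigma^2\operatorname{Tr}Q)H$, and $\omega^2\le CH^{1/2}$ in (B). We call the problem \emph{nondegenerate} in (A) if $\sigma F'(u_0)Q^{1/2}\ne0$. In (B) we require instead that $\sigma\ne0$, $1=q_1\ge q_2\ge\cdots$, and $|f'(u_0(x))|$ be bounded below by a positive constant independent of $x$ and $K$. The heat benchmark of \cite{HXL}, with $f(v)=-v-\sin v$, $u_{\rm in}=\sin2\pi x$ and $q_k=1$, is nondegenerate.

\begin{theorem}[Excess-loss control]\label{thm:main}
Assume \textup{(A)} or \textup{(B)}. There are $C,H_0>0$ such that, for $H\le H_0$, we have $J_*\le C\omega^2$ and all admissible corrections satisfy
\begin{equation}\label{main}
\Err\le C\big((J-J_*)_+^{1/2}+\omega^2\big).
\end{equation}
In the nondegenerate case the constants can be chosen so that also $J\ge\omega^2/C$ for all admissible corrections. Then $J_*\asymp\omega^2$ and
\[
\Err\le C'\big((J-J_*)_+^{1/2}+J_*\big)\le C''J^{1/2}.
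\]
\end{theorem}
Thus any model with $J-J_*=O(\omega^4)$ has error $O(\omega^2)$. This is $O(H)$ at fixed $K$ or for trace-class noise, and $O(H^{1/2})$ for white noise. For nondegenerate problems, \eqref{old} is never smaller than a multiple of $\omega$, and the sufficient condition $J=O(H^{3/2})$ in \cite[Corollary 4.3]{HXL} cannot be met. The proof is in Section~\ref{sec:main}.

\subsection{Training with Frozen States}
Given a rollout, keep its states $\hat u_n$ and noise fixed, and recompute each $R_n$ with the correction supplied by a second network. Let $J_{\rm fr}$ be the infimum of the resulting loss over that network. This is the objective differentiated when gradients are not propagated through the states. In \cite{HXL} they are propagated.

\begin{theorem}[Frozen-state estimate]\label{thm:frozen}
Assume \textup{(A)}, with $F\in C^2$ and $F''$ Lipschitz. Let $M\ge2$ and $\xi_n=(Y_n(H),\int_0^HY_n)$. For $H\le H_0$, all admissible corrections satisfy
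\[
\En\le C\big((J-J_{\rm fr})_+^{1/2}+H^{3/2}\big),
\]
and there are networks with $J-J_{\rm fr}\le CH^3$.
\end{theorem}
The proof is in Section~\ref{sec:frozen}.

\subsection{Optimality of the Estimates}
\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For $0<\delta\le H$, there is a scalar problem satisfying \textup{(L)} with $A=L=1$ for which $w_n=0$ gives $J\asymp\delta^5/H^3$ and $\En\ge cH^{1/5}J^{2/5}$.
\item[(ii)] There is a problem as in Theorem~\ref{thm:frozen} such that, for small $H$, all admissible corrections with $J\le J_*+cH^2$ have $\En\ge cH$. For the same problem and each $a\in[CH,1]$, some admissible corrections have $J-J_*\asymp a^2$ and $\En\asymp a$.
\item[(iii)] There is a problem in \textup{(B)} with $q_k=1$ such that, for small $H$ and all $K\ge N$, all admissible corrections with $J\le J_*+cH$ have $\En\ge cH^{1/2}$. For this problem, $w_n=0$ gives $\En=o(H^{1/2})$.
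\end{enumerate}
\end{theorem}

\section{Further Theoretical Analysis}\label{sec:proofs}

\subsection{Analytical Setting}
The notation $\lesssim$ hides constants with the dependence allowed in the theorem being proved. Let $U_n$ be the exact solution on step $n$ started from $\hat u_n$, so that $U_n(s)=E_s\hat u_n+Y_n(s)+\T[F(U_n)](s)$. Define
\begin{gather*}
h_n(r)=u(t_n+r)-u_n,\qquad g_n=F(u_n+h_n)-F(u_n),\qquad y_n=\T g_n,\\
\hat y_n=\T[F(U_n)-F(\hat u_n)],\qquad d_n=\hat y_n-y_n,\qquad\varphi_n=w_n-\hat y_n .
\end{gather*}
Thus $\hat y_n$ is the correction that would make the step exact, and
\begin{equation}\label{defect}
\hat u(t_n+\cdot)=U_n+\varphi_n,\qquad R_n=\varphi_n-\T[F(U_n+\varphi_n)-F(U_n)].
\end{equation}
We repeatedly use $|\T g|_\X\le H^{-1}\sup|\T g|\le(H^{-1}\int_0^H|g|^2)^{1/2}$. Gr\"onwall's inequality gives, pathwise,
\begin{equation}\label{basic}
|U_n(s)-u(t_n+s)|\le e^{LH}|e_n|,\qquad\sup|d_n|\lesssim H|e_n|,\qquad|\varphi_n-R_n|_\X\lesssim H|R_n|_\X .
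\end{equation}
Since $V$ is finite-dimensional and $J<\infty$, induction on $n$ shows that $w_n$ and $e_n$ are square integrable.

\subsection{Decoder Stability and Loss Control}\label{sec:lip}
The loss sees time averages, whereas errors are passed on through endpoints. The first lemma relates the two on the decoder space, independently of stiffness. It is proved in Appendix~\ref{app:inv}.

\begin{lemma}[Inverse estimates]\label{lem:inv}
Let $\mu\ge0$, and let $\varphi:[0,1]\to\R$ be such that $\varphi'+\mu\varphi$ is a polynomial of degree at most $M$. Then $|\varphi(1)|\le C_M\|\varphi\|_{L^2(0,1)}$. If $\varphi(0)=0$, then $\sup|\varphi|\le C_M\|\varphi\|_{L^2(0,1)}$. In particular, $\sup|w|\le C_MH|w|_\X$ for $w\in V$.
\end{lemma}

The second lemma uses Brownian scaling. Let $u^v$ be the solution started from $v\in\R^K$, and let $\mathcal W_2$ denote the quadratic Wasserstein distance between laws.

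\begin{lemma}[Time regularity of the law]\label{lem:law}
Under \textup{(L)}, for $0<t\le t'\le\min\{2t,T\}$,
\[
\mathcal W_2\big(u^v(t),u^v(t')\big)\lesssim\frac{t'-t}{t}\big(|(I-E_t)v|+t|v|+t^\gamma\big).
\]
\end{lemma}
\begin{proof}
Put $\theta=t'/t$. The process $u^v(\theta\,\cdot)$ has the law of the solution of
\[
\tilde u(r)=E_{\theta r}v+\int_0^r\theta E_{\theta(r-s)}F(\tilde u(s))\,ds+\sigma\int_0^r\sqrt\theta E_{\theta(r-s)}Q^{1/2}dW_s .
\]
Drive $\tilde u$ and $u^v$ by the same $W$. For $x\ge0$, differentiation in $\theta\in[1,2]$ gives
\begin{gather*}
|e^{-\theta x}-e^{-x}|\le(\theta-1)(1-e^{-x}),\qquad|\theta e^{-\theta x}-e^{-x}|\le\theta-1,\\
|\sqrt\theta e^{-\theta x}-e^{-x}|\lesssim(\theta-1)e^{-x/2}.
\end{gather*}
Since $\int_0^re^{-\lambda s}ds\le2\int_0^re^{-2\lambda s}ds$, the two stochastic integrals differ by at most $C(\theta-1)\|z(r)\|$ in $L^2(\Omega)$. Also $\|F(u^v(s))\|\lesssim1+|v|$. Hence, for $r\le t$,
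\[
\|\tilde u(r)-u^v(r)\|\le C(\theta-1)\big(|(I-E_t)v|+t|v|+t^\gamma\big)+2L\int_0^r\|\tilde u-u^v\|\,ds .
\]
Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By Lemma~\ref{lem:inv}, evaluation at $1$ on the space considered there is represented by a function $\psi_\mu$ with $\|\psi_\mu\|_{L^2(0,1)}\le C_M$. For $0<\delta\le H/4$ and $s\in[\delta,H]$, define coordinatewise
\[
(\Theta_s\varphi)^k=\varphi^k(s)-\int_0^1\psi_{\lambda_k\delta}(\tau)\varphi^k(s-\delta+\delta\tau)\,d\tau .
\]
Then $|\Theta_s\varphi|\lesssim\sup_{[s-\delta,s]}|\varphi|$, and
\begin{equation}\label{theta1}
|\Theta_s\varphi_n-\varphi_n(s)|\lesssim B_n:=H^{3/2}\delta^{-1/2}|\varphi_n|_\X .
\end{equation}
By \eqref{basic}, $\sum_n\|B_n\|^2\lesssim H^2J/\delta$, and so $\sum_n\|B_n\|\lesssim(HJ/\delta)^{1/2}$.

The map $\Theta_s$ annihilates $\varphi$ whenever $\varphi'+\Lambda\varphi$ is a polynomial of degree at most $M$ on $[s-\delta,s]$. Put $Z(t)=\Theta_\delta\T[F(u(t+\cdot))]$. Then $\Theta_sw_n=0$ and $\Theta_sy_n=Z(t_n+s-\delta)$, so
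\begin{equation}\label{theta2}
|\Theta_s\varphi_n+Z(t_n+s-\delta)|=|\Theta_sd_n|\lesssim H|e_n|.
\end{equation}
Couple $u(t)$ and $u(t')$ optimally and continue both with the same independent noise. The Markov property and the Lipschitz dependence on the initial value give
\[
\big|\,\|Z(t)\|-\|Z(t')\|\,\big|\lesssim\delta\,\mathcal W_2(u(t),u(t')).
\]
Take $t=t_n+s-\delta$ and $t'=t_{n+1}-\delta$ with $s\in[H-\delta,H]$. Then $t\ge t_{n+1}/2$, and Lemma~\ref{lem:law} bounds the right side by $C\delta^2t_{n+1}^{\gamma-1}$. Applying \eqref{theta1} and \eqref{theta2} at $H$ and at $s$ gives
\[
\|\varphi_n(H)\|\lesssim\|\varphi_n(s)\|+\|B_n\|+H\|e_n\|+\delta^2t_{n+1}^{\gamma-1}.
\]
The average of $\|\varphi_n(s)\|$ over $s\in[H-\delta,H]$ is at most $\|B_n\|$, so that term can be dropped. Now $|e_{n+1}|\le e^{LH}|e_n|+|\varphi_n(H)|$ and $\sum_nt_{n+1}^{\gamma-1}\lesssim1/H$. The discrete Gr\"onwall inequality yields
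\[
\En\lesssim(HJ/\delta)^{1/2}+\delta^2/H.
\]
The choice $\delta=\frac14\min\{H,(H^3J)^{1/5}\}$ proves \eqref{lip1}. If $J=0$, here and below let $\delta\to0$.

For \eqref{lip2}, we first note that the H\"older seminorm $[u]_\alpha$ on $[0,T]$ satisfies $\|[u]_\alpha\|\lesssim1$. For $E_tu_0$ this follows from (L). For $z$ it follows from Gaussian moments, Kolmogorov's criterion and
\begin{equation}\label{ou}
\|z(t+r)-z(t)\|^2=\|(I-E_r)z(t)\|^2+\|z(r)\|^2\le2\|z(r)\|^2 .
\end{equation}
For the drift term it follows from the energy inequality $\int_0^T|(\T g)'|^2\le\int_0^T|g|^2$.

Since $\Theta_\delta\T$ annihilates constants, $|Z(t)|\lesssim\delta^{1+\alpha}[u]_\alpha$. Hence \eqref{theta1} and \eqref{theta2} give, for $s\ge\delta$,
\[
|\varphi_n(s)|\lesssim B_n+\delta^{1+\alpha}[u]_\alpha+H|e_n|.
\]
On $[0,\delta]$ we have $|\hat y_n|\lesssim\delta^{1+\alpha}[u]_\alpha+H|e_n|$. Lemma~\ref{lem:inv}, applied to $w_n=\varphi_n+\hat y_n$ on that interval, extends the displayed bound to $s\le\delta$. Therefore
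\[
\Err\lesssim\En+(H^2J/\delta)^{1/2}+\delta^{1+\alpha}.
\]
Choose $\delta=\frac14\min\{H,(H^2J)^{1/(3+2\alpha)}\}$.
\end{proof}

\subsection{Loss Expansion and Convergence Estimates}\label{sec:main}
Assume (A) or (B), and let $H$ be small. To treat both at once, in (A) we let $D$ be a single point, $f=F$ and $P_K=I$, so that pointwise moduli are Euclidean norms.

Let $P$ be the orthogonal projection of $\X$ onto $V$. It acts separately on each mode. On step $n$, the orthogonal projection onto admissible corrections is $\Pi=P\,\E[\,\cdot\,|\mathcal G_n]$. Write $\Pi^\perp=I-\Pi$ and $\E_n=\E[\,\cdot\,|\mathcal F_{t_n}]$, and set
\[
b_n=w_n-\Pi\hat y_n,\qquad\beta=\nm b,\qquad\Phi=\nm{\Pi^\perp y}^2 .
\]
The number $\Phi$ does not depend on the corrections. We will show that $J$ is close to $\Phi+\beta^2$ and that $\beta$ controls the error. The next three lemmas are proved in the Appendix.

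\begin{lemma}[Moments]\label{lem:mom}
For $2\le p<\infty$, $\|u(t)\|_{L^p(\Omega)}\lesssim1$ and $\|u(t+r)-u(t)\|_{L^p(\Omega\times D)}\lesssim\omega(r)$. In \textup{(B)}, let $S$ be the heat semigroup on $L^2(D)$ and $\mathcal Q_r(v)=\langle(I-S(r))v,v\rangle$. Then $\|\mathcal Q_r(u(t))\|_{L^p(\Omega)}\lesssim\omega(r)^2$.
\end{lemma}

\begin{lemma}[Multipliers]\label{lem:mult}
The operators $H^{-1}\T P_K$, $H^{-1}\T^*P_K$ and $H^{-1}P\T P_K$ are bounded on $\mathcal Z=L^4(\Omega\times D;L^2((0,H),dr/H))$, uniformly in $H$ and $K$.
\end{lemma}

\begin{lemma}[Networks]\label{lem:net}
Fix $H$ and $K$. There is a Lipschitz map $w^*$ such that $\Pi\hat y_n=w^*(\hat u_n,\xi_n)$ for every admissible rollout and every $n$. Any Lipschitz rule $w_n=w(\hat u_n,\xi_n)$ can be approximated by networks in $L^2$, for any input law with finite second moment. It can also be approximated so that the states, corrections and residuals of the rollouts converge in $L^2$.
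\end{lemma}

Lemmas~\ref{lem:inv} and~\ref{lem:mom} give
\begin{equation}\label{ysize}
\nm y\lesssim\omega,\qquad\big\|\sup|\Pi^\perp y_n|\big\|\lesssim H\omega .
\end{equation}
Summing the endpoint defects $\zeta_n=(\Pi^\perp y_n)(H)$ by the triangle inequality would cost $\omega$. Cancellation gains a second factor.

\begin{lemma}[Cancellation]\label{lem:gamma}
$\Gamma:=\big\|\max_{i\le N}|\sum_{n<i}E_H^{i-1-n}\zeta_n|\big\|\lesssim\omega^2$.
\end{lemma}
\begin{proof}
For martingale differences $x_n$, summation by parts and Doob's inequality in each mode give
\begin{equation}\label{doob}
\E\max_i\Big|\sum_{n<i}E_H^{i-1-n}x_n\Big|^2\le16\sum_n\|x_n\|^2 .
\end{equation}
Put $\bar\zeta_n=\E_n\zeta_n$. By \eqref{ysize}, the terms $\zeta_n-\bar\zeta_n$ contribute at most $CH^{1/2}\omega\le C\omega^2$. Likewise $\|\max_n|\bar\zeta_n|\|\lesssim H^{1/2}\omega$.

Let $|v|_{-1}=|(I+\Lambda)^{-1/2}v|$. We claim that
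\begin{equation}\label{neg}
\big\|\,|\E_ng_n(r)|_{-1}\big\|_{L^4(\Omega)}\lesssim\omega^2,\qquad0\le r\le H.
\end{equation}
We have $|g_n-F'(u_n)h_n|\le L\|h_n\|_{L^4(D)}^2$ and $\E_nh_n(r)=(E_r-I)u_n+O(H)$ in $L^4(\Omega)$. By Lemma~\ref{lem:mom}, it remains to bound $F'(u_n)(I-E_r)u_n$. In (A) this is $O(H)$. In (B), the heat kernel $p_r$ is symmetric and sub-Markovian, and
\[
\mathcal Q_r(v)=\tfrac12\iint p_r(x,x')(v(x)-v(x'))^2dx\,dx'+\int(1-S(r)1)v^2dx .
\]
If $\psi\in\R^K$ and $|(I+\Lambda)^{1/2}\psi|\le1$, this formula gives
\[
\mathcal Q_r(f'(v)\psi)\le2L^2\mathcal Q_r(\psi)+2L^2\|\psi\|_{L^\infty(D)}^2\mathcal Q_r(v)\lesssim r+\mathcal Q_r(v).
\]
The Cauchy--Schwarz inequality for $\mathcal Q_r$ and duality yield $|F'(v)(I-E_r)v|_{-1}\lesssim r+\mathcal Q_r(v)$. Lemma~\ref{lem:mom} now proves \eqref{neg}.

Since $\bar\zeta_n=((I-P)\T\E_ng_n)(H)$ and these operators act modewise, Lemma~\ref{lem:inv} and \eqref{neg} give $\|\,|\bar\zeta_n/H|_{-1}\|_{L^4(\Omega)}\lesssim\omega^2$. Using $|E_tv|\lesssim t^{-1/2}|v|_{-1}$ and H\"older's inequality,
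\[
\max_i\sum_{n<i-1}|E_H^{i-1-n}\bar\zeta_n|\lesssim\Big(H\sum_{j=1}^Nt_j^{-2/3}\Big)^{3/4}\Big(H\sum_n|\bar\zeta_n/H|_{-1}^4\Big)^{1/4}.
\]
The right side has $L^2(\Omega)$ norm $O(\omega^2)$.
\end{proof}

\begin{lemma}[Loss expansion]\label{lem:exp}
All admissible corrections satisfy $\Err\lesssim\beta+\omega^2$ and
\[
|J-\Phi-\beta^2|\le\tfrac12\beta^2+C\omega^4 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: error recursion.} Let $D_s=\int_0^sE_r\,dr$. Since $w_n-y_n=b_n+\Pi d_n-\Pi^\perp y_n$,
\begin{equation}\label{rec}
e(t_n+s)=E_se_n+D_s(F(\hat u_n)-F(u_n))+(b_n+\Pi d_n-\Pi^\perp y_n)(s).
\end{equation}
Iterate at $s=H$. Lemma~\ref{lem:inv} and the discrete Gr\"onwall inequality give
\begin{equation}\label{nod}
\En\lesssim\beta+\nm d+\Gamma .
\end{equation}
Put $\kappa^2=N^{-1}\sum_n\|(I-E_H)e_n\|^2$. Young's convolution inequality in each mode, with $\sum_j(1-x)x^j\le1$ for $x\in[0,1]$, gives $\sum_n|(I-E_H)e_n|^2\le\sum_n|e_{n+1}-E_He_n|^2$. Therefore
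\begin{equation}\label{kappa}
\kappa\lesssim H(\En+\beta+\nm d+\omega).
\end{equation}

\emph{Step 2: the size of $d$.} By \eqref{basic}, $U_n(r)=u_n+e_n+h_n(r)+\varepsilon_n(r)$ with $|\varepsilon_n|\le|(I-E_H)e_n|+CH|e_n|$. The second difference
\[
m_n=f(u_n+e_n+h_n)-f(u_n+e_n)-f(u_n+h_n)+f(u_n)
\]
satisfies, pointwise on $D$,
\begin{equation}\label{second}
|m_n|\le L|h_n|\min\{|e_n|,2\}.
\end{equation}
In particular $|m_n|^2\le2L^2|h_n|^2|e_n|$ pointwise, and Lemma~\ref{lem:mom} gives
\begin{equation}\label{dsplit}
\nm{\T P_Km}\lesssim\omega\En^{1/2},\qquad\nm{d-\T P_Km}\lesssim\kappa+H\En .
\end{equation}
For small $H$, \eqref{kappa} and \eqref{dsplit} imply $\kappa\lesssim H(\En+\beta+\omega)$. Insert this into \eqref{nod}, use Lemma~\ref{lem:gamma} and $H\le\omega^2$, and absorb the terms containing $\En$. We obtain
\begin{equation}\label{sizes}
\En\lesssim\beta+\omega^2,\qquad\nm{d-\T P_Km}\lesssim H(\beta+\omega),\qquad\nm d^2\lesssim H^2\beta^2+\omega^2\beta+\omega^4 .
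\end{equation}
In the last term of \eqref{rec}, bound the maximum over $n$ by the square root of the sum of squares. This gives $\Err\lesssim\En+H^{1/2}(\beta+\nm d+\omega)\lesssim\beta+\omega^2$.

\emph{Step 3: the loss.} We have $\varphi_n=b_n-\Pi^\perp(y_n+d_n)$. Orthogonality and \eqref{basic} give
\begin{equation}\label{loss}
J=(1+O(H))\big(\beta^2+\Phi+2\ip{\Pi^\perp y}{d}+\nm{\Pi^\perp d}^2\big).
\end{equation}
Let $k_n=H^{-2}\T^*\Pi^\perp\T P_K[f(u_n+h_n)-f(u_n)]$. Conditional expectation is a contraction on $\mathcal Z$, so Lemmas~\ref{lem:mom} and~\ref{lem:mult} give $\|k_n\|_{\mathcal Z}\lesssim\|h_n\|_{\mathcal Z}\lesssim\omega$. Moreover,
\begin{equation}\label{pair}
\E\langle\Pi^\perp y_n,\T P_Km_n\rangle_\X=\E\int_D\frac1H\int_0^Hk_n\cdot m_n\,dr\,dx .
\end{equation}
By \eqref{second} and H\"older's inequality, this has modulus at most $L\|k_n\|_{\mathcal Z}\|h_n\|_{\mathcal Z}\|e_n\|$. Together with \eqref{sizes},
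\begin{equation}\label{cross}
|\ip{\Pi^\perp y}{d}|\lesssim\omega^2\En+H\omega(\beta+\omega).
\end{equation}
Substitution into \eqref{loss} gives $|J-\Phi-\beta^2|\lesssim H\beta^2+\omega^2\beta+\omega^4$. Young's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule $w^*$ has $\beta=0$. Lemmas~\ref{lem:net} and~\ref{lem:exp} therefore give $J_*\le\Phi+C\omega^4\lesssim\omega^2$. Lemma~\ref{lem:exp} also gives $J\ge\Phi+\beta^2/2-C\omega^4$ for all admissible corrections. Hence
\begin{equation}\label{beta}
|J_*-\Phi|\lesssim\omega^4,\qquad\beta^2\lesssim(J-J_*)_++\omega^4,
\end{equation}
and \eqref{main} follows.

It remains to show that $\Phi\gtrsim\omega^2$ in the nondegenerate case. Fix a nonzero $\chi\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $M$, and put $\mathcal Ig=H^{-1}\int_0^H\chi(r/H)g(r)\,dr$. Writing $g=(\T g)'+\Lambda\T g$ and integrating by parts gives $|(I+H\Lambda)^{-1}\mathcal Ig|\lesssim|\T g|_\X$. Since $\mathcal I$ annihilates the polynomials defining $V$,
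\[
|(I+H\Lambda)^{-1}\mathcal Ig_n|\lesssim|\Pi^\perp y_n|_\X .
\]
In $L^2(\Omega)$ we have $g_n(r)=F'(u_n)((E_r-I)u_n+Y_n(r))+O(\omega^2)$. The coordinates of $\mathcal IY_n$ are centered, independent, and independent of $u_n$. The $k$th has variance
\[
\sigma^2q_kH\int_0^1\Big(\int_s^1e^{-\lambda_kH(\tau-s)}\chi(\tau)\,d\tau\Big)^2ds .
\]
The integral is positive and continuous in $\lambda_kH$, hence bounded below for $k\in\mathcal K=\{k\le K:\lambda_kH\le1\}$. It follows that
\begin{equation}\label{floor}
\Phi+\omega^4\gtrsim\frac HN\sum_{n<N}\sum_{j,k\in\mathcal K}\sigma^2q_k\,\E\big[F'(u_n)_{jk}^2\big].
\end{equation}
Each entry of $F'$ is $2L$-Lipschitz, and $\|u(t)-u_0\|\lesssim t^{1/4}$. Thus an entry bounded away from zero at $u_0$ stays so in mean square on a fixed initial time interval.

In (A), one such entry makes the right side of \eqref{floor} at least $cH\asymp\omega^2$. In (B), $f'(u_0)$ has constant sign, so every diagonal entry qualifies. The right side is then at least $cH\sum_{k\le l}q_k$, where $l=|\mathcal K|\ge1$. If $l<K$, then $l^{-2}\lesssim H$ and $\sum_{k>l}q_k/\lambda_k\lesssim q_l/l\lesssim H\sum_{k\le l}q_k$. In both settings $\Phi+\omega^4\gtrsim\omega^2$, which suffices for small $H$.
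\end{proof}

\subsection{The Frozen-State Estimate}\label{sec:frozen}
The cross term in \eqref{loss} records how the rollout changes the floor. It disappears when we compare with the best correction at the same states.

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Here $\omega^2\asymp H$.

\emph{Step 1: the loss.} At the states $\hat u_n$, let $R_n^*$ be the residual of the correction $\Pi\hat y_n$, and let $R_n'$ be that of an admissible correction $\Pi\hat y_n+b_n'$. By \eqref{defect},
\[
|R_n^*+\Pi^\perp\hat y_n|_\X\le LH|\Pi^\perp\hat y_n|_\X,\qquad|R_n'-R_n^*-b_n'|_\X\le LH|b_n'|_\X .
\]
We have $\ip{\Pi^\perp\hat y}{b'}=0$, and $\nm{\hat y}\lesssim\omega+\beta$ by \eqref{sizes}. Expanding the square gives
\begin{equation}\label{frozen}
\big|\nm{R'}^2-\nm{R^*}^2-\nm{b'}^2\big|\lesssim H\nm{b'}^2+H(\omega+\beta)\nm{b'} .
\end{equation}
With Lemma~\ref{lem:net}, this shows $0\le\nm{R^*}^2-J_{\rm fr}\lesssim H^2(\omega+\beta)^2$. Taking $b'=b$ yields
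\[
|J-J_{\rm fr}-\beta^2|\le\tfrac12\beta^2+CH^3.
\]
Networks approximating $w^*$ make $\beta$ arbitrarily small, which proves the last assertion. It remains to show
\begin{equation}\label{threehalf}
\En\lesssim\beta+H^{3/2}.
\end{equation}

\emph{Step 2: the term $d$.} At fixed $K$ we have $\kappa\lesssim H\En$ and $|h_n|\lesssim\sup|Y_n|+H(1+|u_n|)$. Since $Y_n$ is independent of $e_n$, \eqref{second} and \eqref{dsplit} give
\begin{equation}\label{dfine}
\nm d^2\lesssim H\En^2+H^2\En\lesssim H\En^2+H^3 .
\end{equation}

\emph{Step 3: the term $\Gamma$.} Let $p_n=\E[Y_n|\xi_n]$. After rescaling, each nonzero coordinate of $Y_n$ has covariance $\min\{\tau,\tau'\}+O(H)$ on $[0,1]$. Its covariances with its endpoint and its integral are $\tau+O(H)$ and $\tau-\tau^2/2+O(H)$. The covariance matrix of these two features tends to the invertible matrix $\big(\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\big)$. By Gaussian regression, $p_n$ is within $O(H^{3/2})$, in $L^2(\Omega)$ and uniformly in time, of a $\xi_n$-measurable quadratic polynomial vanishing at zero. Decompose
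\[
g_n=F'(u_n)p_n+F'(u_n)(Y_n-p_n)+O(H)\quad\text{in }L^2(\Omega).
\]
Since $M\ge2$, the first term contributes $O(H^{5/2})$ to $\zeta_n$. The second has zero conditional mean given $\mathcal G_n$ and zero time integral. It therefore contributes $\int_0^H(E_{H-r}-I)F'(u_n)(Y_n-p_n)\,dr=O(H^{5/2})$. The remainder contributes $O(H^2)$, so $\|\zeta_n\|\lesssim H^2$.

Let $\mathcal L$ be the generator of $u$. Then $|\mathcal LF(v')-\mathcal LF(v)|\lesssim(1+|v|)|v'-v|$, and It\^o's formula gives $\E_ng_n(r)=r\mathcal LF(u_n)+O(H^{3/2})$ in $L^2(\Omega)$. The operator $(I-P)\T$ annihilates the linear term, so $\|\E_n\zeta_n\|\lesssim H^{5/2}$. By \eqref{doob}, $\Gamma\lesssim H^{3/2}$. Together with \eqref{nod} and \eqref{dfine}, this proves \eqref{threehalf}.
\end{proof}

\section{Sharpness Examples}\label{sec:ex}
The three examples prove the three parts of Theorem~\ref{thm:sharp}.

\subsection{Example 1: A Defect near the Endpoints}
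Take $K=1$, $\Lambda=\sigma=u_0=0$ and $F=1+\vartheta$. Here $\vartheta$ is $H$-periodic, vanishes on $[0,H-\delta]$, and is the tent with slopes $\pm1$ on $[H-\delta,H]$. With $w_n=0$ we get $\hat u(t)=t$ and $R_n(s)=-\int_0^s\vartheta$, so $J\asymp\delta^5/H^3$. The exact solution reaches the level $T$ at time
\[
T-\int_0^T\frac{\vartheta}{1+\vartheta}\,dx\le T-\frac{N\delta^2}8 .
\]
Its speed is at least one, so $|e_N|\ge T\delta^2/(8H)\asymp H^{1/5}J^{2/5}$. \qed

\subsection{Example 2: A Scalar Stochastic Equation}
Consider $du=\sin u\,dt+dW$ with $u_0=-\pi/4$ and $T=1/16$. Take $M$ and $\xi_n$ as in Theorem~\ref{thm:frozen}.

\emph{Step 1: the floor depends on the state.} Let $\Psi(v)=\E|R^*|_\X^2$ for one step started from $v$, so that $\nm{R^*}^2=N^{-1}\sum_n\E\Psi(\hat u_n)$. The local solution satisfies $U=v+W+O(H)$ and $\partial_vU=1+O(H)$. Hence $\hat y=\cos v\,\T W+O(H)$ in $L^2(\Omega;\X)$, and the $v$-derivative of the remainder is also $O(H)$, uniformly in $v$. By \eqref{defect},
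\[
R^*=-\Pi^\perp\hat y-\T[\sin(U-\Pi^\perp\hat y)-\sin U].
\]
The last term and its $v$-derivative are $O(H^{3/2})$. Brownian scaling gives $\E|\Pi^\perp\T W|_\X^2=c_0H$, and $c_0>0$ because $W$ is not a polynomial. Thus, uniformly in $v$,
\begin{equation}\label{psi}
\Psi'(v)=-c_0H\sin2v+O(H^{3/2}).
\end{equation}

\emph{Step 2: a drifted rule.} For $|a|\le1$, use the Lipschitz rule with $b_n(s)=as^2/H$. Then $\beta^2=a^2/5$ and $b_n(H)=aH$. Write $\sin\hat u_n-\sin u_n=\ell_ne_n$ with $|\ell_n|\le1$, and define $\rho_0=0$ and $\rho_{n+1}=(1+H\ell_n)\rho_n+H$. Then $(1-T)t_n\le\rho_n\le e^Tt_n$. Equations \eqref{rec}, \eqref{threehalf} and \eqref{dfine}, with Gr\"onwall's inequality, give
\begin{equation}\label{lin}
\max_n\|e_n-a\rho_n\|\lesssim\nm d+\Gamma\lesssim H^{1/2}|a|+H^{3/2}.
\end{equation}
For $a\ge CH$ it follows that $\En\asymp a$. Lemma~\ref{lem:exp} and \eqref{beta} give $J-J_*\asymp a^2$. This is the second assertion of (ii).

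\emph{Step 3: a small drift lowers the loss.} We have $-\sin2v\ge1-2|v-u_0|$ and $\E|u_n-u_0|\le T+\sqrt T=5/16$. Therefore
\[
\E[-\rho_n\sin2u_n]\ge\big(\tfrac{15}{16}-\tfrac58e^{1/16}\big)t_n\ge t_n/4 .
\]
Let $\bar\Psi=N^{-1}\sum_n\E\Psi(u_n)$ and $a=-\epsilon H$ with $0<\epsilon\le1$. By \eqref{frozen}, \eqref{psi} and \eqref{lin}, the drifted rule has
\[
J\le\bar\Psi+(\epsilon^2/5-c_1\epsilon)H^2+O(H^{5/2}),
\]
where $c_1>0$ does not depend on $\epsilon$. Fixing $\epsilon$ small and using Lemma~\ref{lem:net}, we get $J_*\le\bar\Psi-2c_2H^2$ with $c_2>0$.

Now take any admissible corrections with $J\le J_*+c_2H^2$. Then $\beta\lesssim H$ by \eqref{beta}. Equations \eqref{frozen} and \eqref{psi} give $J\ge\bar\Psi-CH\En-CH^3$. Comparing the two bounds yields $\En\gtrsim H$. \qed

\subsection{Example 3: The Stochastic Heat Equation}
In (B), take $\nu=\sigma=q_k=1$, $u_{\rm in}=0$ and $f(v)=\log(1+e^v)$. Then $0<f'<1$ and $f''>0$, and $f''$ is bounded and Lipschitz. The problem is nondegenerate. For $K\ge N$ we have $\Phi\asymp\omega^2\asymp H^{1/2}$. All limits below are taken as $H\to0$, uniformly in $K\ge N$.

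Let $u^\infty$ be the mild solution of the SPDE without truncation. Since $P_K\to I$ strongly, Gr\"onwall's inequality gives $\sup_t\|u(t)-u^\infty(t)\|_{L^2(\Omega\times D)}\to0$.

\emph{Step 1: $\Gamma=o(\omega^2)$.} Let $1\le j\le n$. Apply the Markov property at $t_{n-j}$ and Lemma~\ref{lem:law}. Since $|(I-E_t)v|^2\le\mathcal Q_t(v)$, Lemma~\ref{lem:mom} gives
\[
\|\E_{n-j}g_n(r)\|\lesssim j^{-1}(jH)^{1/4},\qquad\text{hence}\qquad\|\E_{n-j}\zeta_n\|\lesssim H^{5/4}j^{-3/4}.
\]
Along each residue class of $n$ modulo $j+1$, the variables $\zeta_n-\E_{n-j}\zeta_n$ are martingale differences. Apply \eqref{doob} to each class and \eqref{ysize} to the first $j$ steps. This gives
\[
\Gamma\lesssim H^{1/4}j^{-3/4}+(jH)^{1/2}\omega+jH\omega .
\]
With $j=\lceil H^{-2/5}\rceil$ we obtain $\Gamma\lesssim H^{11/20}$. The same argument applies with $y_n(H)$ in place of $\zeta_n$. For $w_n=0$, the last term of \eqref{rec} is $-y_n$, so $\En\lesssim H^{11/20}$. This is the last assertion of (iii).

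\emph{Step 2: a drifted rule.} Fix $\epsilon\in(0,1]$, put $a=-\epsilon\omega^2$, and use the Lipschitz rule with $b_n=a\T[(2r/H)\mathsf s_1]$. Then $\beta\le2|a|$ and $\En\lesssim\omega^2$. By \eqref{second}, $|m_n|^2\lesssim|h_n|^2|e_n|^{3/2}$ pointwise. H\"older's inequality and \eqref{sizes} therefore give $\nm d\lesssim\omega^{5/2}$. Let $\rho$ solve
\[
\rho(t)=\int_0^tS(t-s)\big[f'(u^\infty(s))\rho(s)+\mathsf s_1\big]ds .
\]
Picard iteration shows that $\rho$ is bounded and $\rho(t)\ge\int_0^tS(s)\mathsf s_1\,ds>0$ for $t>0$.

Write $f(\hat u_n)-f(u_n)=\ell_ne_n$ with $\ell_n=\int_0^1f'(u_n+\theta e_n)\,d\theta$. Since $b_n(H)=a(1+O(H))D_H\mathsf s_1$ and $\nm d+\Gamma=o(|a|)$, iterating \eqref{rec} gives
\[
\frac{e_i}a=\sum_{n<i}\int_{t_n}^{t_{n+1}}S(t_i-s)P_K\Big[\ell_n\frac{e_n}a+\mathsf s_1\Big]ds+o(1)
\]
in $L^2(\Omega\times D)$, uniformly in $i$. Regard sequences indexed by $n$ as step functions on $\Sigma=\Omega\times[0,T]\times D$, with normalized measure. Then $\ell_n\to f'(u^\infty)$ boundedly in measure. Dominated convergence and Gr\"onwall's inequality yield
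\begin{equation}\label{lin2}
\max_n\|e_n/a-\rho(t_n)\|_{L^2(\Omega\times D)}\to0 .
\end{equation}

\emph{Step 3: linearizing the cross term.} Write $\|\cdot\|_p$ for the norm of $L^p(\Sigma;L^2(dr/H))$. Set
\[
\mathcal A=H^{-1}\Pi^\perp\T P_K,\qquad v_1=f'(u_n),\qquad v_2=f''(u_n)\rho(t_n).
\]
The fields $v_1,v_2$ are nonnegative and uniformly bounded. They converge in $L^4(\Sigma)$ to limits that are positive almost everywhere. From
\[
m_n=e_nh_n\int_0^1\!\!\int_0^1f''(u_n+\theta e_n+\theta'h_n)\,d\theta\,d\theta',
\]
\eqref{lin2} and H\"older's inequality, we get $\|m/a-v_2h\|_{4/3}=o(\omega)$. Taylor's formula gives $\|H^{-1}\Pi^\perp y-\mathcal A(v_1h)\|_2\lesssim\omega^2$. Using \eqref{sizes}, \eqref{pair} and $\|k\|_4\lesssim\omega$, we obtain
\begin{equation}\label{cross2}
\ip{\Pi^\perp y}d=a\langle\mathcal A(v_1h),\mathcal A(v_2h)\rangle+o(\omega^4),\qquad\Phi=\|\mathcal A(v_1h)\|_2^2+o(\omega^2).
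\end{equation}

\emph{Step 4: its sign.} We claim that
\begin{equation}\label{comm}
\|\mathcal A(v_ih)-v_i\mathcal Ah\|_2=o(\omega),\qquad i=1,2.
\end{equation}
On step $n$ the field $v_i$ is $\mathcal F_{t_n}$-measurable, so it commutes with $\E[\,\cdot\,|\mathcal G_n]$. It is thus enough to show that the commutator $[\mathcal M,v_i]$ tends to zero as an operator from $L^4$ to $L^2$, for $\mathcal M=H^{-1}\T P_K$ and $\mathcal M=H^{-1}P\T P_K$. By Lemma~\ref{lem:mult}, $\|[\mathcal M,v]\|_{4\to2}\lesssim\|v\|_{L^4(\Sigma)}$. Replace $v_i$ by its limit, and approximate that limit by cosine polynomials in $x$ whose coefficients are bounded functions on $\Omega\times[0,T]$. This reduces the claim to $v=\cos j\pi x$ with $j$ fixed.

By Appendix~\ref{app:mult}, $\mathcal M$ acts on mode $k$ as $\mathsf m_k=\mathsf m(\lambda_kH)1_{k\le K}$, where the operator-valued function $\mathsf m$ is norm continuous on $[0,\infty)$ and vanishes at infinity. Since $2\cos(j\pi x)\mathsf s_k=\mathsf s_{k+j}+\mathsf s_{k-j}$, the commutator has $L^2$ operator norm at most $C\sup_{|k-l|\le j}\|\mathsf m_k-\mathsf m_l\|_{\rm op}$. This tends to zero because $s\mapsto\mathsf m(s^2)$ is uniformly continuous and $\lambda_KH\to\infty$. Hence \eqref{comm} holds.

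Equations \eqref{cross2} and \eqref{comm}, with $\Phi\gtrsim\omega^2$, give $\|\mathcal Ah\|_2\gtrsim\omega$. Lemma~\ref{lem:mult} gives $\|\mathcal Ah\|_4\lesssim\omega$. For $\eta>0$,
\[
\langle v_1\mathcal Ah,v_2\mathcal Ah\rangle\ge\eta\big(\|\mathcal Ah\|_2^2-\operatorname{meas}\{v_1v_2<\eta\}^{1/2}\|\mathcal Ah\|_4^2\big).
\]
The limit of $v_1v_2$ is positive almost everywhere. For a small fixed $\eta$ and all small $H$, the right side is therefore at least $c_1\omega^2$, with $c_1>0$ independent of $\epsilon$.

\emph{Step 5: conclusion.} By \eqref{loss}, the drifted rule has
\[
J\le\Phi+(4\epsilon^2-2c_1\epsilon)\omega^4+o(\omega^4).
\]
Fix $\epsilon$ small. Lemma~\ref{lem:net} gives $J_*\le\Phi-2c_2\omega^4$ with $c_2>0$. Any admissible corrections with $J\le J_*+c_2\omega^4$ have $\beta\lesssim\omega^2$ by \eqref{beta}. For them, \eqref{loss} and \eqref{cross} give $J\ge\Phi-C\omega^2\En-o(\omega^4)$. Hence $\En\gtrsim\omega^2\asymp H^{1/2}$. \qed

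\section{Discussions and Conclusions}\label{sec:end}
\paragraph{What does the loss certify?}
The reducible part of the loss enters the error through its square root, and the floor enters linearly. Neither power can be improved.

\paragraph{Why does freezing the states help?}
A drift of size $a$ costs about $a^2$ in the loss, but it can lower the floor by about $|a|\omega^2$. The balance occurs at $|a|\asymp\omega^2$, which is the error found in Examples 2 and 3. Frozen states remove this incentive.

\paragraph{What remains open?}
As in \eqref{old}, the results concern the population loss with exact paths and integrals, and the error relative to the Galerkin solution. The excess loss includes approximation and optimization errors. We do not bound the network size or training effort needed to make it small. The exponent $2/5$ is established for the nodal error only, and \eqref{old} can still be useful when $\overline{\mathcal D}_R$ is known to be very small. Superlinear drifts are not covered, and we have no version of Theorem~\ref{thm:frozen} that is uniform in $K$.

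\begin{thebibliography}{99}
\bibitem{HXL} B. Hu, Q. Xu, Z. Li. Learn the dynamics, not the noise: a semigroup-factorized solver for stochastic PDEs. arXiv:2611.40400, 2026.
\bibitem{JK} A. Jentzen, P. E. Kloeden. Overcoming the order barrier in the numerical approximation of stochastic partial differential equations with additive space-time noise. \emph{Proc. R. Soc. A} 465, 2009.
\bibitem{WQ} X. Wang, R. Qi. A note on an accelerated exponential Euler method for parabolic SPDEs with additive noise. \emph{Appl. Math. Lett.} 46, 2015.
\bibitem{DGK} A. Djurdjevac, M. Gerencs\'er, H. Kremp. Higher order approximation of nonlinear SPDEs with additive space-time white noise. arXiv:2406.03058.
\bibitem{KP} P. E. Kloeden, E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{HMR} C. von Hallern, R. Mi{\ss}feldt, A. R\"o{\ss}ler. An exponential stochastic Runge--Kutta type method of order up to 1.5 for SPDEs of Nemytskii-type. arXiv:2412.08299.
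\bibitem{FLO} J. Foster, T. Lyons, H. Oberhauser. An optimal polynomial approximation of Brownian motion. \emph{SIAM J. Numer. Anal.} 58, 2020.
\bibitem{MM} S. Mishra, R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. \emph{IMA J. Numer. Anal.} 43, 2023.
\bibitem{Poli} M. Poli, S. Massaroli, A. Yamashita, H. Asama, J. Park. Hypersolvers: toward fast continuous-depth models. arXiv:2007.09601.
\bibitem{QDC} Y. Qiu, W. Dahmen, P. Chen. Variationally correct physics-informed operator learning for nonlinear partial differential equations. arXiv:2611.21469, 2026.
\bibitem{ZL} Z. Zhao, J. Long. Deep stochastic residual methods for fully nonlinear parabolic equations. arXiv:2607.16730, 2026.
\bibitem{Baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{PT} S. Park, S. Tu. Integration matters for learning PDEs with backward SDEs. arXiv:2505.01078.
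\bibitem{Gra} L. Grafakos. \emph{Classical Fourier Analysis}, third edition. Springer, 2014.
\bibitem{LLPS} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\end{thebibliography}

\appendix
\section{Additional Mathematical Details}

\subsection{Inverse Estimates: Proof of Lemma~\ref{lem:inv}}\label{app:inv}
The function $\varphi$ is determined by $\varphi(0)$ and the polynomial $\varphi'+\mu\varphi$. This finite-dimensional parametrization is injective and continuous in $\mu$, so compactness gives both bounds for $\mu$ in any bounded interval.

For large $\mu$, write $\varphi=p+ce^{-\mu\tau}$ with $\deg p\le M$. Then
\[
|\langle p,e^{-\mu\cdot}\rangle|\le\mu^{-1}\sup|p|\le C_M\mu^{-1/2}\|p\|_{L^2}\|e^{-\mu\cdot}\|_{L^2}.
\]
Once $C_M\mu^{-1/2}\le1/2$, it follows that $\sup|p|+|c|\mu^{-1/2}\lesssim\|\varphi\|_{L^2}$. This bounds $\varphi(1)$, because $\mu^{1/2}e^{-\mu}$ is bounded. If $\varphi(0)=0$, then $|c|=|p(0)|$ and $\sup|\varphi|\le2\sup|p|$. Rescaling and summing squares over the modes gives the assertion about $V$. \qed

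\subsection{Moments: Proof of Lemma~\ref{lem:mom}}
The first bound follows from Gr\"onwall's inequality and Gaussian moments. In (A), the second follows by integrating the equation over $[t,t+r]$.

In (B), write $u=\bar u+z$. Since $\mathsf s_k^2\le2$, \eqref{ou} bounds the pointwise variance of $z(t+r)-z(t)$ by $4\omega(r)^2$. Also
\[
\E\mathcal Q_r(z(t))\le\sigma^2\sum_kq_k\frac{1-e^{-\lambda_kr}}{2\lambda_k}\le\omega(r)^2 .
\]
Equivalence of Gaussian moments gives both estimates for $z$.

For $\bar u(t)=E_tu_0+\T[F(u)](t)$, use $|\Lambda u_0|\lesssim1$ and
\[
\|\Lambda^{1/2}E_s\|_{\rm op}\le s^{-1/2},\qquad\|\Lambda^{1/2}(I-E_r)E_s\|_{\rm op}\lesssim\min\{s^{-1/2},rs^{-3/2}\}.
\]
Integration in $s$ shows that $|\Lambda^{1/2}\bar u(t)|$ is $O(1)$ and $|\Lambda^{1/2}(\bar u(t+r)-\bar u(t))|$ is $O(r^{1/2})$ in every $L^p(\Omega)$. Finally, $\|v\|_{L^\infty(D)}\lesssim|\Lambda^{1/2}v|$ and $\mathcal Q_r(v)\le r|\Lambda^{1/2}v|^2$. \qed

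\subsection{Multipliers: Proof of Lemma~\ref{lem:mult}}\label{app:mult}
In (A) the operators are contractions on the inner $L^2$ space, which suffices. In (B) we follow Stechkin's argument for multipliers of bounded variation. It uses two classical results \cite[Sections 4.1 and 5.5]{Gra}. By the theorem of M. Riesz, the partial sum operators $P_j$ are uniformly bounded on $L^4(D)$. By the theorem of Marcinkiewicz and Zygmund, a bounded operator on $L^4(D)$ extends with the same norm to Hilbert-valued functions.

After rescaling time, $H^{-1}\T$ acts on mode $k$ as $T_\mu$ with $\mu=\lambda_kH$, where $T_\mu g(\tau)=\int_0^\tau e^{-\mu(\tau-s)}g(s)\,ds$ on $L^2(0,1)$. We have $\|T_\mu\|_{\rm op}\le\min\{1,\mu^{-1}\}$ and $\partial_\mu T_\mu=-T_\mu^2$. The operator $P$ acts as the orthogonal projection $\mathsf P_\mu$ onto $\{T_\mu p:\deg p\le M,\ p(0)=0\}$, which is smooth in $\mu$ because $T_\mu$ is injective.

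Differentiating $\mathsf P_\mu T_\mu p=T_\mu p$ gives $\mathsf P_\mu'\mathsf P_\mu=-(I-\mathsf P_\mu)T_\mu\mathsf P_\mu$. Since $\mathsf P_\mu'=\mathsf P_\mu'\mathsf P_\mu+(\mathsf P_\mu'\mathsf P_\mu)^*$, we get $\|\mathsf P_\mu'\|_{\rm op}\le2\|T_\mu\|_{\rm op}$. Each of the symbols $\mathsf m(\mu)=T_\mu,\ T_\mu^*,\ \mathsf P_\mu T_\mu$ therefore satisfies
\[
\|\mathsf m(\mu)\|_{\rm op}\le\min\{1,\mu^{-1}\},\qquad\|\mathsf m'(\mu)\|_{\rm op}\le3\min\{1,\mu^{-2}\}.
\]
Summation by parts writes the corresponding operator as
\[
\mathsf m(\lambda_KH)P_K+\sum_{j<K}\big(\mathsf m(\lambda_jH)-\mathsf m(\lambda_{j+1}H)\big)P_j .
\]
Its norm on $\mathcal Z$ is at most $7\sup_j\|P_j\|_{L^4\to L^4}$. \qed

\subsection{Network Approximation: Proof of Lemma~\ref{lem:net}}
By Gr\"onwall's inequality, $\hat y_n=\mathsf y(\hat u_n,Y_n)$ for a Lipschitz map $\mathsf y$ on $\R^K\times C([0,H];\R^K)$. Gaussian regression gives $Y_n=\mathsf B\xi_n+Y_n^\perp$, with $\mathsf B$ linear and $Y_n^\perp$ independent of $\mathcal G_n$. Admissibility makes $\hat u_n$ measurable with respect to $\mathcal F_{t_n}$. Thus $w^*(v,\xi)=P\,\E\,\mathsf y(v,\mathsf B\xi+Y_0^\perp)$ has the required properties.

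Let $\mathsf c$ be the coefficient map of a Lipschitz rule. Tanh networks with one hidden layer approximate continuous maps uniformly on compact sets \cite{LLPS}, so there are such networks $\mathsf c_j\to\mathsf c$ locally uniformly. For $l>0$, the map $l\tanh(\mathsf c_j/l)$, taken componentwise, is a network with two hidden layers. Let first $j\to\infty$ and then $l\to\infty$. Both limits are locally uniform. The components are bounded by $l$ in the first limit and by those of $|\mathsf c|$ in the second. Dominated convergence gives the claim for a fixed input law.

For rollouts, induction on $n$ shows that states, corrections and residuals converge pathwise in both limits. In each limit they are dominated by a constant multiple of $1+\sup_t|z(t)|$, so they converge in $L^2$. \qed

\end{document}
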